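# Weakened fictitious play can converge at arbitrarily slow polynomial rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

In weakened fictitious play a player may mix over all replies that are nearly best. Experiments with uniform mixing have suggested a rate of convergence between $n^{-1/3}$ and $n^{-1/2}$, whatever the size of the game. We show that no positive exponent is valid for all games. For every $k$ and every accuracy sequence $\gamma(n)=dn^\delta$ ($d>0$, $0\le\delta<1$) there is a symmetric zero-sum game in which the duality gap is of exact order $(\gamma(n)/n)^{1/(k+1)}$. The same holds for every rule that gives the nearly best replies comparable weights, with or without memory, provided that both players make the same update. The slow behaviour survives common errors in the scores of up to a quarter of the tolerance. A small permanent error $\varepsilon$ in the replies can leave a permanent gap of order $\varepsilon^{1/(k+1)}$. The games are very large and contain duplicated strategies.

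*AMS subject classification.* Primary 91A05, 91A26.
*Key words:* weakened fictitious play, rate of convergence, two-person zero-sum games.

## 1 Introduction

Let $A=(a_{ij})\in\mathbb R^{r\times s}$ be the pay-off matrix of a two-person zero-sum game. Fictitious play approximates the value $v(A)$ while storing only the accumulated pay-offs of the $r+s$ pure strategies. This makes it attractive for large games, provided that its order of convergence does not deteriorate with their size.

The method is due to Brown [1951]. Robinson [1951] proved convergence and Shapiro [1958] obtained the rate $O(n^{-1/(r+s-2)})$. Daskalakis and Pan [2014] showed that adversarial tie-breaking can make the exponent arbitrarily small. Wang [2025] found a game with rate $n^{-1/3}$ and no ties after the first stage. Abernethy, Lazarsfeld and Wibisono [2026] extended this to every rate $n^{-1/k}$.

Van der Genugten [1998] proposed to speed up the method by weakening it: at stage $n$ a player may mix over all strategies within $\gamma(n)$ pay-off ranges of the best one. Leslie and Collins [2006] proved convergence whenever $\gamma(n)=o(n)$, and their result is the basis of self-play with approximate best replies (Heinrich, Lanctot and Silver [2015]). From experiments on random matrices, Van der Genugten recommended uniform mixing with $\gamma(n)$ proportional to $n^{0.35}$. He expected a rate between $n^{-1/3}$ and $n^{-1/2}$ for matrices of any size, and left open what happens when optimal strategies are not unique.

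The lower bounds above do not decide this question. They follow exactly computed sequences of best replies, which a mixing rule with growing tolerance does not follow. One might hope that such blurring is just what removes the slow examples.

This paper has three aims. Firstly, in section 2 we state that it does not, for a large class of rules in symmetric play. We construct the games in section 4. The main theorem on their dynamics is in section 5, and the proof is completed in section 6.

Secondly, in section 3 we apply the result to the recommended rule and to replies with a fixed error.

Thirdly, in section 7 we extend it to approximated scores and to rules that use pure strategies.

Like the three lower bounds above, our construction runs a slow subgame, resets it, and repeats. The new element is the reset. Instead of solving equations that restore the scores exactly, we let the weakening itself damp the subgame. Only inequalities are needed, and therefore one game works against a whole class of rules. Section 8 lists the limitations.

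## 2 Fair forms of weakened fictitious play

We use the notation of Van der Genugten [1998]. At stage $n$ the players choose mixed strategies $\lambda(n)$ (a row) and $\mu(n)$ (a column). The scores are

$$U(n)=U(n-1)+A\mu(n),\qquad V(n)=V(n-1)+\lambda(n)A,\qquad U(0)=0,\quad V(0)=0. \tag{2.1}$$

Let $p(n),q(n)$ be the averages of the first $n$ choices, and put $\Delta_{UV}(n)=\max U(n)-\min V(n)$. Then

$$\Delta_{UV}(n)/n=\max Aq(n)-\min p(n)A$$

is the duality gap. The scale factor is $a=\max a_{ij}-\min a_{ij}$.

We call an update sequence *symmetric* if $A=-A'$ and $\mu(n)=\lambda(n)'$ for all $n$. Then $V(n)=-U(n)'$ and $\Delta_{UV}(n)=2\max U(n)$. In a skew-symmetric game, symmetry is automatic when both players use the same deterministic rule.

The *deficit* of strategy $i$ at time $t$ is $\max U(t)-U_i(t)$. The update of stage $t+1$ is chosen at time $t$, so we write the *tolerance* as

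$$\Gamma_t=a\gamma(t+1). \tag{2.2}$$

**Definition 2.1** A symmetric update sequence has *accuracy* $\gamma$ if $\lambda_i(t+1)=0$ whenever the deficit of $i$ at time $t$ exceeds $\Gamma_t$. We call $\gamma$ *regular* if it is positive and non-decreasing, and $\gamma(n)/n$ is non-increasing.

For regular $\gamma$, the tolerance $\Gamma_t$ is non-decreasing and $\Gamma_t/t$ is non-increasing.

**Definition 2.2** Let $0<\theta\le1\le K$. A symmetric update sequence with accuracy $\gamma$ is *$(\theta,K)$-fair* if for all $t\ge1$, all $i$ with deficit at most $\theta\Gamma_t$ at time $t$, and all $j$,

$$\lambda_j(t+1)\le K\lambda_i(t+1). \tag{2.3}$$

Nothing else is required. The first stage is arbitrary, and the weights may depend on the whole history and on $A$.

**Theorem 2.3** Let $k\in\mathbb N$, $0<\theta\le1$ and $d>0$. There are constants $\varepsilon_0,c,C>0$ with the following property. For all $K\ge1$ and $n_0\in\mathbb N$ there is a skew-symmetric matrix $A$ such that, for every regular $\gamma$ with

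$$\gamma(1)\ge d,\qquad\gamma(n_0)\le\varepsilon_0n_0, \tag{2.4}$$

every symmetric $(\theta,K)$-fair update sequence with accuracy $\gamma$ satisfies

$$c\Big(\frac{\gamma(n)}n\Big)^{\frac1{k+1}}\le\frac{\Delta_{UV}(n)}{an}\le C\Big(\frac{\gamma(n)}n\Big)^{\frac1{k+1}},\qquad n\ge n_0. \tag{2.5}$$

**Proof.** See section 6, where this is derived from theorem 5.1. ∎

Every regular $\gamma(n)=o(n)$ satisfies (2.4) for $d=\gamma(1)$ and large $n_0$.

## 3 Consequences for particular rules

The *uniform rule* gives equal weights to all strategies within the tolerance, so it is $(1,1)$-fair. Van der Genugten starts it either uniformly on all strategies or uniformly on the pure maxmin and minmax strategies. In a skew-symmetric game both starts give symmetric update sequences.

**Corollary 3.1** Let $k\in\mathbb N$, $0<d_1\le d_2$ and $0\le\delta_0<1$. There is one game in which the uniform rule, with either start and with $\gamma(n)=dn^\delta$, has a duality gap of exact order $n^{-(1-\delta)/(k+1)}$ for all $d\in[d_1,d_2]$ and $\delta\in[0,\delta_0]$.

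**Proof.** Apply theorem 2.3 with $d=d_1$, and with $n_0$ so large that $d_2n_0^{\delta_0}\le\varepsilon_0n_0$. ∎

For $\delta=0.35$, already $k=1$ is slower than $n^{-1/3}$, and $k=64$ gives $n^{-0.01}$.

Next suppose that the replies are eventually $a\varepsilon$-best against the average strategy of the opponent, for a fixed $\varepsilon$. One might expect a final gap of order $\varepsilon$. In fact no power of $\varepsilon$ is valid for all games, even with a constant that depends on the game.

**Corollary 3.2** For every $k$ there are a game and constants $c,\varepsilon_0>0$ such that, for all $0<\varepsilon\le\varepsilon_0$, the uniform rule with $\gamma(n)=\max\{1,\varepsilon n\}$ satisfies

$$\liminf_{n\to\infty}\Delta_{UV}(n)/(an)\ge c\,\varepsilon^{1/(k+1)}.$$

**Proof.** Apply theorem 2.3 with $d=1$ and $n_0\ge1/\varepsilon_0$. ∎

**Remark.** Both corollaries also hold for weights proportional to $f(\text{deficit}/\Gamma_t)$, where $f\ge0$ is bounded, vanishes on $(1,\infty)$, and is bounded away from zero on some $[0,\theta]$. Such rules are fair. They include exponential weights with a fixed cut-off.

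## 4 A chain of oscillators

We first describe the idea. Take the vertices of a regular polygon as strategies, with the determinant as pay-off. Under best replies the score vector circles the origin, and a turn at amplitude $R$ takes a time of order $R$. Switching late to the next vertex raises the amplitude by an amount of order $\Gamma_t$, and switching early lowers it. (For this view of gains at switches, compare Bailey and Piliouras [2019].) An order of preference among the strategies decides which of the two happens. Duplicating strategies imposes this order on any fair rule.

We couple $k$ such oscillators, so that the total amplitude of the lower ones displaces the next one. That oscillator lets them grow during one phase of its turn, and damps them afterwards. As with pushing a swing, it gains amplitude if this phase is on one side, and loses amplitude if it is on the other. So it can itself be driven or damped by the next oscillator.

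Fix $k$ and $\theta$. Level $l=1,\dots,k$ has parameters $L_l,F_l,\eta_l$, to be chosen in lemma 5.5. Put

$$\beta=10^{-5}\theta,\quad b_l=(1+1/\beta)^{l-1},\quad\varphi_l=2\pi/L_l,\quad\chi_l=2-2\cos\varphi_l,\quad\kappa_l=b_l/\sin\varphi_l. \tag{4.1}$$

Then $\sum_{j>l}1/b_j\le\beta/b_l$. We always require that $L_l$ is even and

$$L_l\ge5000/\theta,\qquad\chi_lF_l\ge1000\kappa_l,\qquad0<\eta_l\le2^{-l-1},\qquad3\eta_l\sum_{j<l}\kappa_j\le\beta b_l. \tag{4.2}$$

The *vertices* of level $l$ are $v_i=(\cos i\varphi_l,\sin i\varphi_l)$. Let $J$ be the rotation through $+\pi/2$, so that $\langle v_j,Jv_i\rangle=\sin((j-i)\varphi_l)$.

**Strategies and pay-offs.** A *core strategy* consists of indices $i_l\in\{0,\dots,L_l-1\}$ for $l=1,\dots,k$, and a radius $\rho\in\{1,1-\eta_1\}$. It is *outer* if $\rho=1$ and *inner* otherwise. Put

$$\Omega_k=1,\qquad\Omega_{l-1}=\Omega_l(1+\eta_l\cos i_l\varphi_l)\quad(l\ge2).$$

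We represent the strategy by $z=(z_1,\dots,z_k)\in(\mathbb R^2)^k$, where $z_1=\rho\Omega_1v_{i_1}$ and $z_l=\Omega_lv_{i_l}$ for $l\ge2$. By (4.2) all $\Omega_l$ and $|z_l|$ lie in $[\frac12,2]$. The pay-off is

$$A(z,\tilde z)=\sum_l\kappa_l\langle z_l,J\tilde z_l\rangle. \tag{4.3}$$

**Modes and order.** A core strategy assigns a *mode* $+$ or $-$ to each level. Level $k$ has mode $+$. Level $l-1$ has mode $+$ in exactly two cases:

- level $l$ has mode $+$ and $i_l=0$;
- level $l$ has mode $-$ and $i_l=L_l/2$.

So the mode of a level depends only on the indices above it.

We order the core strategies lexicographically by increasing $i_k,\dots,i_2$. Among those with the same $i_k,\dots,i_2$, the order depends on the mode of level 1:

- in mode $+$ they come by increasing $i_1$, with ties broken arbitrarily;
- in mode $-$ the inner ones come first, by increasing $i_1$, followed by the outer ones, by decreasing $i_1$.

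**Amplitudes.** For $y\in(\mathbb R^2)^k$ put $H_0=0$ and, recursively,

$$u_l=y_l+\eta_lH_{l-1}v_0,\qquad R_l=\max_i\langle v_i,u_l\rangle,\qquad H_l=H_{l-1}+R_l. \tag{4.4}$$

The map $y\mapsto u$ is a positively homogeneous bijection, and $R_l\ge0$. We call $R_l-\langle v_i,u_l\rangle$ the *shortfall* of vertex $v_i$ of level $l$.

**Lemma 4.1**

a) $H_k=\max_z\langle z,y\rangle$, and

$$H_k-\langle z,y\rangle=\Omega_1\{R_1-\rho\langle v_{i_1},u_1\rangle\}+\sum_{l\ge2}\Omega_l\{R_l-\langle v_{i_l},u_l\rangle\}. \tag{4.5}$$

If this is at most $\Gamma$ and $R_1>2\Gamma$, then all vertices of $z$ have shortfall at most $2\Gamma$.

b) If every $y_j$ changes by at most $2\kappa_jE$, then $u_l$ changes by at most $3\kappa_lE$, and $\eta_lH_{l-1}$ by at most $\beta b_lE$.

c) The shortfalls of the two neighbours of a best vertex add up to $\chi_lR_l$. At most two vertices have shortfall below $\chi_lR_l/2$, and if there are two they are adjacent.

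**Proof.** For $l\ge2$, the $l$-th term of (4.5) equals $\Omega_lH_l-\Omega_{l-1}H_{l-1}-\langle z_l,y_l\rangle$, so the sum telescopes. All terms are non-negative, and they vanish for best vertices and $\rho=1$. Together with $\Omega_l\ge\frac12$ this gives a). Part b) follows from (4.2) by induction on $l$. For c), use $v_{i-1}+v_{i+1}=(2-\chi_l)v_i$, and note that a best vertex and its neighbours are the three best vertices. ∎

## 5 The main theorem

In this section only core strategies are played. From some time $T$ on we consider

$$y_l(t+1)=y_l(t)+\kappa_lJ\sum_z\lambda_z(t+1)z_l.$$

The deficit of $z$ is given by (4.5), and $\lambda(t+1)$ is carried by the strategies with deficit at most $\Gamma_t$. Take the first strategy in the order whose deficit is at most $\theta\Gamma_t$. The weight that $\lambda(t+1)$ puts on later strategies is called the *leak* $\ell(t+1)$.

For a small parameter $\sigma$ we make three assumptions:

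$$\Gamma_t\text{ is non-decreasing},\quad\frac{\Gamma_t}t\text{ is non-increasing},\quad\beta\Gamma_T\ge6\max_l\kappa_l,\quad\frac\sigma3\le\frac{\Gamma_T}T\le\frac{2\sigma}\theta; \tag{5.1}$$

$$\sum_{n=t+1}^{t+w}\ell(n)\le\beta w\quad\text{for all }t\ge T\text{ and all integers }w\ge\Gamma_t/b_k; \tag{5.2}$$

and for every level $l$, at time $T$,

$$4F_l\Gamma_T\le R_l\le41F_l\Gamma_T/\theta,\quad\text{and all vertices except }v_0\text{ have shortfall}\ge\chi_lR_l/4. \tag{5.3}$$

**Theorem 5.1** The parameters $L_l,F_l,\eta_l$ can be chosen, depending only on $k$ and $\theta$, such that the following holds. For every sufficiently small $\sigma>0$ there are $c,C>0$ such that (5.1)–(5.3) imply

$$c\,(\Gamma_t/t)^{1/(k+1)}\le H_k(t)/t\le C\,(\Gamma_t/t)^{1/(k+1)},\qquad t\ge T. \tag{5.4}$$

The proof follows after four lemmas. We take $\sigma\le\theta/200$, so that

$$0\le\Gamma_{t+1}-\Gamma_t\le2\sigma/\theta\le1/100.$$

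Let $T^*\le\infty$ be the first time $t\ge T$ at which one of the inequalities

$$R_l(t)\ge F_l\Gamma_t\quad(l=1,\dots,k),\qquad H_k(t)\le t/(32\max_lL_l) \tag{5.5}$$

fails. The lemmas concern times in $[T,T^*]$. At the end we show that $T^*=\infty$.

When a level $l$ is fixed we drop its index and write $H$ for $H_{l-1}$. Put

$$D_i(t)=\langle v_{i+1}-v_i,u(t)\rangle,\qquad t_0=T,\qquad t_{i+1}=\min\{t>t_i:D_i(t)>2\Gamma_t\}.$$

We use the following terms.

- *Phase $i$* is the interval $[t_i,t_{i+1})$. Its *crossing* consists of its times with $D_i(t)\ge-2\Gamma_t$.
- A *turn* consists of $L$ consecutive phases, starting at a multiple of $L$. Within a turn we number the phases $0,\dots,L-1$.
- A phase or turn is *complete* if it is not cut off by $T^*$.
- A time is *calm* for level $l$ if no higher level is in a crossing.

**Lemma 5.2**

a) In phase $i$ only $v_i$ and $v_{i+1}$ can have shortfall at most $2\Gamma_t$, and $v_{i+1}$ only in the crossing. Moreover $b/4\le D_i(t+1)-D_i(t)\le3b$.

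b) Phase $i$ has length at most $16\chi R(t_i)/b$. If it is complete, its length is at least $\chi R(t_i)/(12b)$.

c) The crossing is a final segment of the phase. If $\Gamma^\circ$ is the tolerance at its start, it has at most $33\Gamma^\circ/b$ times, and at most $132\beta\Gamma^\circ/b$ of them are not calm.

d) A turn that starts at time $s$ ends by time $2s$. So the tolerance at most doubles during a turn.

**Proof.** a) We use induction on $t$, proving also that $D_{i-1}(t)>2\Gamma_t$. At time $T$ the claims on shortfalls and on $D_{-1}$ follow from (5.3).

Suppose these claims hold at a time $t$ of phase $i$. By lemma 4.1 a), the next stage adds $\kappa J(m_tv_i+m_t'v_{i+1})$ to $y_l$. Here $m_t$ and $m_t'$ are between $\frac12$ and 2 times the probabilities of the two vertices. The inner products of this increment with $v_{i-1},v_i,v_{i+1}$ are, respectively,

$$-bm_t-(2-\chi)bm_t',\qquad-bm_t',\qquad bm_t. \tag{5.6}$$

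The change of $H$ moves $u$ by at most $\beta b$. So $D_i$ increases by an amount in $[b/4,3b]$, and $D_{i-1}$ by at least $b/4$. In particular $D_{i-1}(t+1)>2\Gamma_{t+1}$.

Shortfalls change by at most $6\kappa\le\beta\Gamma_t$ in one stage. Hence a vertex with shortfall at most $2\Gamma_{t+1}$ at time $t+1$ had shortfall below $\chi R(t)/2$ at time $t$. The shortfall of $v_i$ at time $t$ was also below this bound. By lemma 4.1 c) the vertex is $v_i$ or a neighbour, and $v_{i-1}$ has just been excluded. If $t+1=t_{i+1}$, then $v_i$ is excluded too, and the claims hold for the new phase.

b) For $i\ge1$ we have $2\Gamma_{t_i}<D_{i-1}(t_i)\le3\Gamma_{t_i}$ and $D_i(t_i)=D_{i-1}(t_i)-\chi R(t_i)$. Hence

$$-\chi R(t_i)\le D_i(t_i)\le-\chi R(t_i)/4.$$

For $i=0$ this follows from (5.3) and lemma 4.1 c). Per stage, $D_i$ increases by at most $3b$, and $D_i-2\Gamma_t$ by at least $b/8$. This gives both bounds.

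c) The crossing is a final segment because $D_i+2\Gamma_t$ increases. It has at most $32\Gamma^\circ/b+1\le33\Gamma^\circ/b$ times, and during it $\Gamma_t\le2\Gamma^\circ$.

By b), (4.2) and (5.5), a complete phase of a level $j>l$ that starts during this crossing lasts longer than $33\Gamma^\circ$. So the crossing meets at most two crossings of level $j$, each of length at most $66\Gamma^\circ/b_j$. Now sum over $j>l$.

d) By b) and (5.5), each phase multiplies the time by at most $1+1/(2L)$. ∎

At a calm time, all strategies within the tolerance have the same vertices above level $l$. They therefore give level $l$ the same mode. We say that level $l$ *has mode $+$ (or $-$) on an interval* if it has this mode at all calm times of the interval.

We call phase $i$

- *late* if $v_{i+1}$ gets probability at most $\ell(t+1)$ at each of its calm times with $D_i(t)\le\theta\Gamma_t/4$;
- *early* if $v_i$ gets probability at most $\ell(t+1)$ at each of its calm times with $D_i(t)\ge-\theta\Gamma_t/4$.

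**Lemma 5.3** Consider a turn that starts with tolerance $\Gamma$. For $t_i\le t\le t_{i+1}$,

$$|R(t)-R(t_i)|\le\eta|H(t)-H(t_i)|+140\Gamma. \tag{5.7}$$

If the turn is complete, its *gain* is

$$R(t_L)-R(t_0)=G+\eta\Big[H(t_L)-H(t_0)+\sum_{i=1}^L\{\cos((i-1)\varphi)-\cos i\varphi\}H(t_i)\Big], \tag{5.8}$$

where $|G|\le140L\Gamma$. If phases $0,\dots,L-2$ are all late, then $G\ge2\Gamma$. If they are all early, then $G\le-2\Gamma$.

**Proof.** By (5.6) and lemma 5.2 c), the quantity $\langle v_i,u(t)-u(t_i)\rangle$ differs from $\eta\cos(i\varphi)\{H(t)-H(t_i)\}$ by at most $132\Gamma$. Also $0\le R(t)-\langle v_i,u(t)\rangle\le6\Gamma$. This proves (5.7).

In a complete phase let $\tau$ be the first time with $D_i(\tau)\ge0$. Follow $\langle v_i,u\rangle$ up to $\tau$, and $\langle v_{i+1},u\rangle$ afterwards. Then (5.6) gives

$$R(t_{i+1})-R(t_i)=\eta\cos(i\varphi)\{H(t_{i+1})-H(t_i)\}+G_i,$$

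$$G_i=b\sum_{t\ge\tau}m_t-b\sum_{t<\tau}m_t'+D_i(\tau)+\eta\{\cos((i+1)\varphi)-\cos i\varphi\}\{H(t_{i+1})-H(\tau)\}.$$

Both sums run over the crossing only, so together they contribute at most $66\Gamma^\circ$ in absolute value. The last two terms contribute at most $67\beta\Gamma^\circ$. Hence $|G_i|\le140\Gamma$. Summation by parts gives (5.8) with $G=\sum G_i$.

By (5.2) and lemma 5.2 c), the leaks in the crossing and the number of its non-calm times add up to at most $165\beta\Gamma^\circ/b$. At least $\theta\Gamma^\circ/(12b)-1$ times $t\ge\tau$ have $D_i(t)\le\theta\Gamma^\circ/4$. So in a late phase

$$G_i\ge\tfrac12(\theta\Gamma^\circ/12-b-165\beta\Gamma^\circ)-330\beta\Gamma^\circ-67\beta\Gamma^\circ\ge(\theta/24-480\beta)\Gamma^\circ\ge\theta\Gamma/30.$$

Likewise, at least $\theta\Gamma^\circ/(12b)-1$ times $t<\tau$ of the crossing have $D_i(t)\ge-\theta\Gamma^\circ/4$. So $G_i\le-\theta\Gamma/30$ in an early phase. Finally, $(L-1)\theta/30-140\ge2$. ∎

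We call level $l$ *controlled* if there are $c,C>0$ such that each of its turns has the following four properties. Here $R$ and $\Gamma$ are the values at the start of the turn, and

$$g=\Gamma^{1/l}R^{1-1/l}.$$

- **(C1)** Throughout the turn, $|R_l(t)-R|\le\min\{R/2,\,Cg\}$ and $H_{l-1}(t)\le Cg$.
- **(C2)** A complete turn in mode $+$ has gain at least $cg$.
- **(C3)** A complete turn in mode $-$ with $R\ge C\Gamma$ has gain at most $-cg$.
- **(C4)** A complete turn with $R\le16F_l\Gamma$ has gain at least $\Gamma$, whatever the modes.

The constants may depend on $\theta$ and on the parameters of levels $1,\dots,l$. They may not depend on $\sigma$, on the higher levels or on the process. Below, their values may change from line to line.

The quantity

$$\Psi_l(t)=\Gamma_t\,(R_l(t)/\Gamma_t)^{1+1/l}$$

measures the time needed to build up, or to remove, the amplitude $R_l(t)$.

**Lemma 5.4** Let level $l$ be controlled, and let $T\le s\le t\le\min\{2s,T^*\}$. With constants of the same kind:

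a) $\Psi_l(t)\le C\{\Psi_l(s)+t-s\}$;

b) if the mode is $+$ on $[s,t)$, then $\Psi_l(t)\ge c(t-s)$;

c) if the mode is $-$ on $[s,t)$ and $t-s\ge C\Psi_l(s)$, then $R_l(t)\le C\Gamma_t$.

**Proof.** In the definition of $\Psi_l$ we may freeze the tolerance at $\Gamma_s$, at the cost of a factor 2. By (C1) and lemma 5.2 b), $R_l$ varies by at most a factor 3 within a turn. The length of a turn is at most $CR$, and it is at least $cR$ if the turn is complete. Also $\Psi_l\ge R_l$.

Split $[s,t]$ into complete turns and at most two end pieces, each lying within one turn. On an end piece $\Psi_l$ changes by a bounded factor, and the length of the piece is at most $C\Psi_l$.

Over a complete turn, $\Psi_l$ changes by the gain times a factor of order $(R/\Gamma)^{1/l}$. Since $g(R/\Gamma)^{1/l}=R$, a gain of order $g$ changes $\Psi_l$ by an amount of the order of the length of the turn. So a) follows from (C1), and b) from (C2).

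For c), let $C_0$ be the constant in (C3). If all complete turns in $[s,t]$ start with $R\ge C_0\Gamma$, then each lowers $\Psi_l$ by at least $c$ times its length. Then $t-s\le C'\Psi_l(s)$, which is excluded by taking $C>C'$. So some turn starts with $R<2C_0\Gamma_s$. By (C1) and (C3), all later turns start with $R\le3C_0\Gamma_s$. Hence $R_l(t)\le5C_0\Gamma_s$. ∎

**Lemma 5.5** The parameters can be chosen in the order $L_1,F_1,\eta_1,L_2,F_2,\eta_2,\dots$, subject to (4.2), so that all levels are controlled.

**Proof.** *Level 1.* Here $H=0$ and $g=\Gamma$. Take $F_1\ge280L_1$ and $\eta_1\le\theta/(96F_1)$. Then (5.7) gives (C1).

Consider a calm time in a phase $i\le L-2$. All strategies mentioned below have the best vertices at the higher levels.

In mode $+$, if $D_i\le\theta\Gamma_t/4$, the outer strategy with vertex $v_i$ has deficit at most $\theta\Gamma_t$ by (4.5). It precedes both strategies with vertex $v_{i+1}$. So in a turn in mode $+$ these phases are late, and lemma 5.3 gives (C2).

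If $R\le16F_1\Gamma$ and $D_i\le\theta\Gamma_t/4$, the inner strategy with vertex $v_i$ has deficit at most

$$2(24\eta_1F_1\Gamma+\theta\Gamma_t/4)\le\theta\Gamma_t.$$

In either mode it precedes both strategies with vertex $v_{i+1}$. So the phases are late, and (C4) follows.

If $R>8\Gamma/\eta_1$, every inner strategy has deficit at least $\eta_1R/4>\Gamma_t$ and is not played. In mode $-$ the outer strategy with vertex $v_{i+1}$ precedes the one with vertex $v_i$. Its deficit is at most $\theta\Gamma_t$ when $D_i\ge-\theta\Gamma_t/4$. So the phases are early, and (C3) follows.

*Level $l\ge2$.* Assume that level $l-1$ is controlled, and write $\Psi=\Psi_{l-1}$. By (C1) for that level,

$$R_{l-1}\le H\le CR_{l-1}.$$

By lemma 5.2 d) we may apply lemma 5.4 to level $l-1$ on any part of a turn of level $l$.

Phases $0,\dots,L-2$ of level $l$ are always late. Indeed, at a calm time with $D_i\le\theta\Gamma_t/4$, take the outer strategy with $v_i$ at level $l$ and best vertices elsewhere. Its deficit is at most $\theta\Gamma_t$, and it precedes every strategy within the tolerance that has $v_{i+1}$ at level $l$. So $G\ge2\Gamma$ in (5.8).

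Let $C_1\ge41F_{l-1}/\theta$ be at least the constant in lemma 5.4 c). We prove by induction over the turns that

$$R_{l-1}(t)\le C_1\Gamma_t\quad\text{at the start of phases }0\text{ and }L/2. \tag{5.9}$$

At time $T$ this holds by (5.3). Take a turn at whose start it holds, and put $\omega=\chi R/b$. Then $\Gamma\le\omega\le R$. We write $c_L,C_L$ for constants that may depend on $L=L_l$, but not on $F=F_l$ or $\eta=\eta_l$.

*Step 1: property (C1).* As long as the phases start with $R_l\in[R/2,3R/2]$, each lasts at most $24\omega$. Up to the end of these phases, lemma 5.4 a) gives $\Psi\le C_LR$, and hence $H\le C_Lg$. By (5.7),

$$|R_l(t)-R|\le C_L(\eta g+\Gamma)\le C_L(\eta+1/F)R.$$

For $F$ large and $\eta$ small this is at most $R/2$. Induction over the phases proves (C1). In particular, complete phases last between $\omega/24$ and $24\omega$.

*Step 2: the reset.* By (5.9) and lemma 5.4 a) we have $\Psi(t_1)\le C_2\omega$, where $C_2$ does not depend on $L$, $F$ or $\eta$. During phases $1,\dots,L/2-1$, level $l-1$ has mode $-$. These phases last at least $(L/2-1)\omega/24$ in total.

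We fix $L$, before $F$ and $\eta$, so large that lemma 5.4 c) applies to this interval. This gives (5.9) at $t_{L/2}$. The same argument for the second half of the turn gives (5.9) at $t_L$.

*Step 3: the gain.* The coefficients $\cos((i-1)\varphi)-\cos i\varphi$ in (5.8) are positive for $i\le L/2$ and negative for $i>L/2$. Their absolute values add up to 4. We need two facts.

- If level $l-1$ has mode $-$ on a whole half of the turn, then $H\le C\Gamma$ there. Indeed, that half starts with $\Psi\le C\Gamma$ by (5.9). Use lemma 5.4 a) until enough time has passed for lemma 5.4 c) to apply.
- If level $l-1$ has mode $+$ on a whole phase, then $H\ge c_Lg$ at the end of that phase, by lemma 5.4 b).

Suppose level $l$ has mode $+$ on the turn. Then $H(t_1)\ge c_Lg$, and $H\le C\Gamma$ at $t_0$ and on the second half. Since $H\ge0$, the gain is at least $2\Gamma+\eta(c_Lg-C\Gamma)$. For small $\eta$ this proves (C2).

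Suppose level $l$ has mode $-$ on the turn. Then $H(t_{L/2+1})\ge c_Lg$, and $H\le C\Gamma$ on the first half and at $t_L$. The gain is at most $140L\Gamma-\eta(c_Lg-C\Gamma)$. Since $g/\Gamma=(R/\Gamma)^{1-1/l}$ and $l\ge2$, this proves (C3).

Finally, for arbitrary modes the gain is at least $2\Gamma-\eta C_Lg$. If $R\le16F\Gamma$, then $g\le16F\Gamma$. So (C4) holds once $16\eta C_LF\le1$. ∎

**Proof of theorem 5.1.** Take the parameters of lemma 5.5. For small $\sigma$, (5.5) holds at time $T$. We show that it holds on all of $[T,T^*]$, so that $T^*=\infty$.

We claim that every turn of level $l$ starts with $R\ge4F_l\Gamma$. For the first turn this is (5.3). If a turn starts with $R>16F_l\Gamma$, the claim passes to the next turn, because the amplitude at most halves and the tolerance at most doubles. If it starts with $4F_l\Gamma\le R\le16F_l\Gamma$, it gains at least $\Gamma$ by (C4) and lasts at most $C\Gamma$. Meanwhile the tolerance grows by at most $2\sigma C\Gamma/\theta$, which is at most $\Gamma/(4F_l)$ for small $\sigma$. This proves the claim. With (C1) it gives $R_l(t)\ge F_l\Gamma_t$.

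Level $k$ always has mode $+$. Let $s_0=T<s_1<\dots$ be the starting times of its turns. By (C1), (C2) and lemma 5.2 b),

$$c\,\Gamma_{s_j}^{1/k}(s_{j+1}-s_j)\le R_k(s_{j+1})^{1+1/k}-R_k(s_j)^{1+1/k}\le C\,\Gamma_{s_j}^{1/k}(s_{j+1}-s_j). \tag{5.10}$$

Summing, and using (5.3) and (C1), we get $H_k(t)^{1+1/k}\le C\Gamma_t^{1/k}t$ with $C$ independent of $\sigma$. This is the upper bound in (5.4). Since $\Gamma_t/t\le2\sigma/\theta$, it also gives the last inequality in (5.5) for small $\sigma$. Hence $T^*=\infty$.

If $t\ge4T$, the interval $[t/4,t/2]$ is covered by turns that start at or after $t/8$ and end by $t$. In these turns the tolerance is at least $\Gamma_t/8$, so (5.10) and (C1) give the lower bound in (5.4). If $T\le t<4T$, the lower bound follows from $H_k(t)\ge\Gamma_t$ and $\Gamma_t/t\ge\sigma/12$. ∎

## 6 The proof of theorem 2.3

It remains to reach the state (5.3) from zero scores, and to make fair rules respect the order. Wang [2025] creates initial scores with a single extra strategy. Here the scores must be large compared with the tolerance, and we use a chain of starting strategies.

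For any matrix with ordered strategies, define the leak as in section 5.

**Lemma 6.1** Given $k,\theta,d$, there are $\varepsilon_0,c,C>0$ such that for each $n_0$ there is a skew-symmetric matrix with ordered strategies and the following property. Let $\gamma$ be regular and satisfy (2.4), and put $\varepsilon_1=\min\{\beta,1/n_0\}$. Then (2.5) holds for every symmetric update sequence with accuracy $\gamma$ for which

$$\sum_{n=m}^{m+w-1}\ell(n)\le\varepsilon_1w\quad\text{for all }m\ge2\text{ and all integers }w\ge\gamma(m). \tag{6.1}$$

**Proof.** *The matrix.* Take the core of theorem 5.1, and define $y^*$ by

$$u_l(y^*)=(20\sigma F_l/\theta)\,v_0,\qquad l=1,\dots,k.$$

Fix $\sigma\le\theta/200$ so small that theorem 5.1 applies and $|\langle z,y^*\rangle|\le\frac12$ for all $z$. Put $P=2+3\sum_l\kappa_l$.

Place strategies $S_1,\dots,S_{n_0}$ before the core, with pay-offs

$$A(S_j,S_i)=P\quad(j>i),\qquad A(z,S_i)=P+\sigma+\langle z,y^*\rangle-H_k(y^*)\in[P-1,P+\sigma].$$

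Let $Q$, independent of $n_0$, bound the absolute values of all entries defined so far. Place one more strategy $O$ after the core, against which every other strategy wins $A_0$. Complete the matrix by skew-symmetry.

The only role of $O$ is to set the scale factor $a=2A_0$. We take $A_0\ge\max\{Q+1,b_k\}$ so large that

$$ad\ge\max\{8Q/\theta,\ 6\max_l\kappa_l/\beta\},$$

and we put $\varepsilon_0=\sigma/(5a)$. Then (2.4) gives $\Gamma_t\ge ad$, $n_0\ge5$, and

$$\Gamma_{n_0}\le2\sigma n_0/5<\sigma(n_0-2). \tag{6.2}$$

*The scores.* Let $X$, $E$ and $W$ be the total weights given up to time $t$ to the $S_i$, to the core, and to $O$. The score of a core strategy is

$$U_z(t)=A_0W+X\{P+\sigma-H_k(y^*)\}+\langle z,y(t)\rangle, \tag{6.3}$$

where

$$y_l(t)=Xy_l^*+\kappa_lJ\sum_{n\le t}\sum_z\lambda_z(n)z_l.$$

By lemma 4.1 b) the best core score is at least $A_0W+X(P+\sigma)-(P-2)E$. Each $S_i$ scores at most $A_0W+PX-(P-1)E$. So every $S_i$ has deficit at least $\sigma X+E$. The score of $O$ is at least $t$ below every other score.

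*The opening stages.* Let $t^\circ$ be the first time with $\sigma t>\theta\Gamma_t/2$. By (6.2), $t^\circ\le n_0$. Let $Y(t)$ be the total weight given in stages $1,\dots,t$ to strategies later than $S_t$. Clearly $Y(1)\le1$.

Against $S_1,\dots,S_t$, no strategy earns more than $\sigma$ above $S_{t+1}$. So if $t<t^\circ$ and $Y(t)\le2$, the deficit of $S_{t+1}$ is at most $\sigma t+4Q\le\theta\Gamma_t$. It follows that $Y(t+1)\le Y(t)+\ell(t+1)$. By (6.1) with $m=2$ and $w=n_0$, these leaks add up to at most 1. By induction, $Y(t)\le2$ for $t\le t^\circ$, and hence $E,W\le2$ up to that time.

From $t^\circ$ on we have $\Gamma_t<2\sigma t/\theta<t$. So $O$ is never played again, and $W\le2$ at all times.

*The transition to the core.* Let $T$ be the first time with $\sigma X+E>\Gamma_t$. The bounds just obtained and (6.2) give $t^\circ\le T\le n_0$. From time $T$ on only core strategies are within the tolerance, because $E$ then grows by 1 per stage and $\Gamma_t$ by less.

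At time $T$ we have $\sigma X+E\le2\Gamma_T$ and $X=T-E-W$. Therefore

$$\theta\Gamma_T/4\le\sigma X\le2\Gamma_T,\qquad E\le2\Gamma_T,\qquad\sigma/3\le\Gamma_T/T\le2\sigma/\theta.$$

So (5.1) holds. Moreover $u_l(Xy^*)=R^*v_0$ with $5F_l\Gamma_T\le R^*\le40F_l\Gamma_T/\theta$. By lemma 4.1 b), $u_l(T)$ is within $6\kappa_l\Gamma_T\le\chi_lR^*/800$ of this point. This gives (5.3). Since $a\ge b_k$, (6.1) implies (5.2). Thus theorem 5.1 applies.

By (6.3), for $n\ge T$ the difference $\max U(n)-H_k(n)$ is a constant between 0 and $a+2(P+1)\Gamma_T/\sigma\le C\Gamma_n$. Also $\Gamma_n\le n$ and $a\gamma(n)\le\Gamma_n\le2a\gamma(n)$. So (5.4) gives (2.5), with constants independent of $n_0$ and $\gamma$. ∎

To finish the proof of theorem 2.3, number the strategies of this matrix $1,\dots,N$ in their order. Choose an integer $M\ge1+K/\varepsilon_1$, and replace strategy $i$ by $M^{N-i}$ identical copies. The scale factor is unchanged. Adding the weights of the copies turns an update sequence in the new game into one in the old game, with the same scores.

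Let the sequence in the new game be $(\theta,K)$-fair, and let $i$ have deficit at most $\theta\Gamma_t$ at a time $t\ge1$. Some copy of $i$ has weight at most $M^{-(N-i)}$. By (2.3), every strategy then has weight at most $KM^{-(N-i)}$. The strategies later than $i$ have fewer than $M^{N-i}/(M-1)$ copies in total. Hence

$$\ell(t+1)\le K/(M-1)\le\varepsilon_1. \tag{6.4}$$

So (6.1) holds, and theorem 2.3 follows from lemma 6.1. ∎

## 7 Approximated scores and pure strategies

The freedom in definition 2.2 and in (6.1) also covers errors and randomization.

**Theorem 7.1** Let $k\in\mathbb N$ and $\gamma(n)=dn^\delta$, with $d>0$ and $0\le\delta<1$. For each of the following procedures there is a skew-symmetric game in which the duality gap is of exact order $n^{-(1-\delta)/(k+1)}$.

a) The players apply the uniform rule to $U(t)+\xi(t)$ and $V(t)-\xi(t)'$, where $\xi$ is any sequence with $\max_i|\xi_i(t)|\le\Gamma_t/4$. The game does not depend on $\xi$.

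b) Each player uses the pure strategy of lowest index within the tolerance.

c) At each stage one pure strategy within the tolerance is drawn uniformly, and both players use it. Here we require $\delta>0$. The conclusion holds with any prescribed probability below 1, on which the game may depend.

**Proof.** a) The update sequence is symmetric. Every strategy played has true deficit at most $3\Gamma_t/2$. Every strategy with true deficit at most $\Gamma_t/2$ receives the common positive weight. So the sequence is $(\frac13,1)$-fair with accuracy $3\gamma/2$, and theorem 2.3 applies.

b) Use the matrix of lemma 6.1 with $\theta=1$. All leaks are zero.

c) Use the matrix with copies, with $\theta=K=1$. Each leak is now 0 or 1. By (6.4) it equals 1 with conditional probability at most $1/(M-1)$, given the past. A union bound over subsets of stages shows that (6.1) fails for given $m,w$ with probability at most $\zeta^w$, where $\zeta=2(M-1)^{-\varepsilon_1}$. For $\zeta\le\frac12$ the total probability of failure is at most $2\sum_m\zeta^{\gamma(m)}$. Since $\delta>0$, this tends to 0 as $M\to\infty$. ∎

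In a) the term $\xi(t)$ need not be an error. It may be an initial estimate, or a deliberate forecast of future pay-offs, as long as it obeys the bound.

## 8 Conclusions and remarks

Mixing over nearly best replies does not give fictitious play an order of convergence that is valid for all games. Within the fair class, in symmetric play, this cannot be repaired by changing the weights, by using memory, or by choosing another regular accuracy sequence $\gamma(n)=o(n)$.

Some condition like fairness is necessary. Take $\lambda_i(t+1)=\max\{U_i(t)-\tau,0\}/\Gamma_t$, with $\tau$ chosen so that the weights add up to 1. This is also a weakened fictitious play with accuracy $\gamma$. It is Euclidean dual averaging, and for $\gamma(n)=\sqrt n$ its gap is $O(n^{-1/2})$ in every game, with a constant depending on the size (Nesterov [2009]). Under this rule a large group of good replies pushes slightly worse replies out of the support. A fair rule cannot do that.

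Our games are far larger than those of Abernethy, Lazarsfeld and Wibisono [2026], and we have not tried to bound their size. The games of theorem 2.3 contain copies, so their optimal strategies are not unique. The theorem therefore does not contradict the experiments on random matrices.

The proof also uses that both players make the same update. It does not cover independent draws by the two players, or Van der Genugten's second rule, which mixes in proportion to past frequencies. We leave these cases open.

## References

Abernethy, J., Lazarsfeld, J. and Wibisono, A. (2026) - Arbitrarily slow polynomial convergence of fictitious play - arXiv:2610.08768.

Bailey, J.P. and Piliouras, G. (2019) - Fast and furious learning in zero-sum games: vanishing regret with non-vanishing step sizes - Advances in Neural Information Processing Systems 32.

Brown, G.W. (1951) - Iterative solution of games by fictitious play - Activity Analysis of Production and Allocation, Wiley, New York, 374-376.

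Daskalakis, C. and Pan, Q. (2014) - A counter-example to Karlin's strong conjecture for fictitious play - Proc. 55th IEEE Symposium on Foundations of Computer Science, 11-20.

Genugten, B. van der (1998) - A weakened form of fictitious play in two-person zero-sum games - Tilburg University; published in Int. Game Theory Review 2 (2000), 307-328.

Heinrich, J., Lanctot, M. and Silver, D. (2015) - Fictitious self-play in extensive-form games - Proc. 32nd Int. Conference on Machine Learning, 805-813.

Leslie, D.S. and Collins, E.J. (2006) - Generalised weakened fictitious play - Games and Economic Behavior 56, 285-298.

Nesterov, Yu. (2009) - Primal-dual subgradient methods for convex problems - Math. Programming 120, 221-259.

Robinson, J. (1951) - An iterative method of solving a game - Ann. of Math. 54, 296-301.

Shapiro, H.N. (1958) - Note on a computation method in the theory of games - Comm. on Pure and Appl. Math. 11, 587-593.

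Wang, Y. (2025) - Tie-breaking agnostic lower bound for fictitious play - arXiv:2507.09902.
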